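# A Short Proof of the Sample Complexity of Classifying Incomplete Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans and Greiner characterized how many training examples are needed to learn a classifier for objects with hidden attributes. Their main result concerns independently hidden attributes and complete training examples. It says that the sample complexity is linear in the largest VC dimension that the class has on any one set of visible attributes. We give a short, self-contained proof of this result and of its two companions for arbitrary hiding, for any fixed error and confidence parameters $\epsilon,\delta\in(0,1/2)$.

The main result requires that the class be a product over the visible sets, as in their classifier-lattice strategy, or that the learner may answer outside the class. We prove both versions and show that the result can fail without either condition. The upper bounds come from one induction on the sample size, which uses no ghost sample, random signs or growth function.

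## 1 Introduction

A classifier is often trained on carefully completed records and then used on records with gaps. It must therefore supply a rule for each of the $2^n$ sets of attributes that might be visible. One might expect the cost of learning to reflect all of these rules.

Schuurmans and Greiner (1997, Propositions 6–8) state that the cost depends on how the gaps arise. Let $\mathcal D$ be a class of classifiers, and fix $\epsilon,\delta\in(0,1/2)$.

- If attributes are hidden arbitrarily and the training examples are incomplete, the sample complexity is $\Theta(\mathrm{VCdim}(\mathcal D))$.
- If attributes are hidden arbitrarily and the training examples are complete, no non-trivial class can be learned.
- If attributes are hidden independently and the training examples are complete, the sample complexity is $\Theta(\max_s\mathrm{VCdim}(\mathcal D_s))$, where $\mathcal D_s$ is the class of rules used on the visible set $s$.

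The third statement is the main one. It holds when the rules for different $s$ can be chosen independently, which is how the source defines the bias of its learning strategy. It also holds for every $\mathcal D$ if the learner may output a classifier outside $\mathcal D$.

The difficulty lies in the upper bounds, which need uniform convergence of empirical errors. We prove this directly. For a finite class, Chernoff's method bounds an exponential moment of the largest deviation in terms of the cardinality of the class. We replace cardinality by a weighted sum of the probabilities that random tuples are shattered. This sum is at most exponential in the VC dimension, and it is nearly additive when the class is split at a random point. Near-additivity is enough to bound the same moment one example at a time. Convexity then handles all $2^n$ visible sets together.

**Overview:** Sections 2 and 3 set out the classifiers and the learning model. Section 4 proves uniform convergence and a counting bound. Section 5 derives the three statements, and Section 6 concludes. No outside result is used beyond Markov's inequality and convexity.

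**Related Work:** The model is due to Schuurmans and Greiner (1994, 1997). The 1997 text that we follow states the three propositions without proof. The simplest earlier route that we know applies the theorem of Vapnik and Chervonenkis (1971) to each visible set and averages.

Written out, that route introduces a ghost sample, symmetrizes, and combines Hoeffding's inequality with a union bound over labelings. It then counts the labelings by the lemma of Sauer (1972) and Shelah (1972), estimates a binomial sum, and solves an implicit inequality for the sample size. Lemmas 1–3 below replace all of these steps. Recent elementary treatments of stronger inequalities still use symmetrization (Csikós and Mustafa, 2020; Portier, 2026). Adams and Nobel (2010) avoid it, but their theorem is asymptotic and gives no sample size.

Several of our ingredients are borrowed:

- The observation behind Lemma 1 is the inductive step in Pajor's (1985) form of the Sauer–Shelah lemma.
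- Shattering probabilities come from Hanneke (2012). Goel, Hanneke, Moran and Shetty (2023) use them, with the same splitting inequality, as potentials for prediction with abstention.
- Hanneke and Shaeiri (2026) use a weighted shattering potential to bound cardinalities and packing numbers.
- The exponential-moment method is Chernoff's (1952), and Lemma 4 is a standard counting argument in the style of Benedek and Itai (1991).

The step we have not found elsewhere is the recursion in Lemma 2, which passes directly from splitting a class to uniform convergence.

## 2 Missing-data classifiers

An *object* is a vector $x\in\{0,1\}^n$, and it carries a class label $c\in\{0,1\}$. A *description* of $x$ replaces some of its coordinates by $*$. We write $x^s$ for the description in which exactly the attributes in $s\subseteq\{1,\dots,n\}$ are visible.

A *missing-data classifier* (MDC) is a function $d:\{0,1,*\}^n\to\{0,1\}$. Equivalently, it is a list of local rules $d_s(x)=d(x^s)$, one for each $s$. A *bias* is a nonempty class $\mathcal D$ of MDCs, and we put $\mathcal D_s=\{d_s:d\in\mathcal D\}$.

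We call $\mathcal D$ a *lattice bias* if it contains every $d$ such that $d_s\in\mathcal D_s$ for all $s$. We call $\mathcal D$ *non-trivial* if it has two distinct members that are not complements of each other.

## 3 Learning missing-data classifiers

We consider two of the strategies studied by Schuurmans and Greiner. Both may break ties arbitrarily.

**DR (Default rules)** From incomplete examples, choose a member of $\mathcal D$ with the fewest training errors.

**CL (Classifier lattice)** From complete examples, choose for each $s$ a member of $\mathcal D_s$ with the fewest training errors, and assemble these rules into an MDC. For a lattice bias, the result lies in $\mathcal D$.

### 3.1 Formal model

Labeled objects $(x,c)$ are drawn independently from an unknown distribution $\mathrm P_{XC}$. An unknown *blocker* then chooses the visible set $s$, producing an example $(x^s,c)$ with distribution $\mathrm P_{X^*C}$. The error $\mathrm{err}(d)$ is the probability that $d$ mislabels such an example.

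Under *arbitrary blocking* ($\beta_A$), the distribution of $s$ may depend on $(x,c)$ in any way. Under *independent blocking* ($\beta_I$), attribute $i$ is hidden with probability $p_i$, independently of everything else. In that case $s$ has a distribution $\mu$ that does not depend on $(x,c)$, and

$$\mathrm{err}(d)=\sum_s\mu(s)\,\mathrm P_{XC}[d_s(x)\ne c].\tag{1}$$

Training examples are either *complete* ($\chi_C$), drawn from $\mathrm P_{XC}$, or *incomplete* ($\chi_I$), drawn from $\mathrm P_{X^*C}$. A *context* specifies the type of blocking and the type of training example. Throughout, $\epsilon,\delta\in(0,1/2)$ are fixed.

**Definition 1 (PACO-learning)** *A learner* succeeds *if its output has error at most $\min_{d\in\mathcal D}\mathrm{err}(d)+\epsilon$. It is* reliable *if it succeeds with probability at least $1-\delta$ for every $\mathrm P_{XC}$ and every blocker allowed in the context. It* PACO-learns *$\mathcal D$ if it is reliable and its output always lies in $\mathcal D$.*

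The *sample complexity* is the least number of examples from which some learner PACO-learns $\mathcal D$. We write it as $m_{AI}(\mathcal D)$ in context $(\beta_A,\chi_I)$ and as $m_{IC}(\mathcal D)$ in context $(\beta_I,\chi_C)$. Our lower bounds hold for all reliable learners, including randomized ones and those that answer outside $\mathcal D$.

With $H$ the binary entropy in bits, put

$$M(k)=\frac{32}{\epsilon^2}\Big(k\ln\frac8\epsilon+\ln\frac4\delta\Big),\qquad L(k)=\frac{1-H(\epsilon)}2\,k .$$

Both are $\Theta(k)$ for $k\ge1$. If either dimension in Section 5 is zero, then $\mathcal D$ has one member and no examples are needed.

## 4 Estimating errors

Let $P$ be a distribution on a finite set, and let $Z,Z_1,Z_2,\dots$ be independent draws from $P$. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on this set, and write $Pf=\mathrm E f(Z)$.

**Definition 2 (Shattering)** *$\mathcal F$* shatters *$(z_1,\dots,z_j)$ if $(f(z_1),\dots,f(z_j))$ takes all $2^j$ values as $f$ ranges over $\mathcal F$. The greatest length of a shattered tuple is $\mathrm{VCdim}(\mathcal F)$.*

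In particular, the empty tuple is shattered exactly when $\mathcal F$ is nonempty. Fix $0<t\le1/2$ and define

$$V_j(\mathcal F)=\Pr[\mathcal F\text{ shatters }(Z_1,\dots,Z_j)],\qquad \Psi(\mathcal F)=\sum_{j\ge0}t^{-j}V_j(\mathcal F).$$

The terms with $j>\mathrm{VCdim}(\mathcal F)$ vanish. A point $z$ splits $\mathcal F$ into the two classes $\mathcal F_{z,b}=\{f\in\mathcal F:f(z)=b\}$, for $b=0,1$.

**Lemma 1** $\ \mathrm E\big[\Psi(\mathcal F_{Z,0})+\Psi(\mathcal F_{Z,1})\big]\le(1+t)\,\Psi(\mathcal F)$.

*Proof.* If either part shatters a tuple $u$, then $\mathcal F$ shatters $u$. If both parts do, then $\mathcal F$ also shatters $(Z,u)$. Taking $u=(Z_1,\dots,Z_j)$ and averaging gives

$$\mathrm E\big[V_j(\mathcal F_{Z,0})+V_j(\mathcal F_{Z,1})\big]\le V_j(\mathcal F)+V_{j+1}(\mathcal F).$$

Multiply by $t^{-j}$ and sum over $j$, noting that $\sum_j t^{-j}V_{j+1}(\mathcal F)\le t\,\Psi(\mathcal F)$. ∎

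Next define

$$w_m(f)=\exp\Big(t\sum_{i=1}^m\big(Pf-f(Z_i)\big)\Big),\qquad G_m(\mathcal F)=\mathrm E\max_{f\in\mathcal F}w_m(f),$$

where a maximum over the empty class is $0$.

**Lemma 2** *For every class $\mathcal F$ and every $m\ge0$, $\ G_m(\mathcal F)\le(1+2t^2)^m\,\Psi(\mathcal F)$.*

*Proof.* We use induction on $m$, for all classes at once. To start, $G_0=V_0\le\Psi$.

Since $e^a\le1+a+a^2$ for $|a|\le1$, and $-f(z)=\mathbf 1[f(z)=0]-1$, we have

$$e^{t(Pf-f(Z_{m+1}))}\le(1-t+t^2)+t\,\mathbf 1[f(Z_{m+1})=0]+t\sum_zP(z)\,\mathbf 1[f(z)=1].$$

Multiply by $w_m(f)$ and maximize each term on the right separately over $f\in\mathcal F$. All coefficients are nonnegative, and an indicator $\mathbf 1[f(z)=b]$ just restricts the maximum to $\mathcal F_{z,b}$. Now take expectations. As $Z_{m+1}$ is independent of $w_m$, we obtain

$$G_{m+1}(\mathcal F)\le(1-t+t^2)\,G_m(\mathcal F)+t\sum_zP(z)\big[G_m(\mathcal F_{z,0})+G_m(\mathcal F_{z,1})\big].$$

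By the induction hypothesis and Lemma 1, the right side is at most

$$(1+2t^2)^m\big[(1-t+t^2)+t(1+t)\big]\Psi(\mathcal F)=(1+2t^2)^{m+1}\Psi(\mathcal F).\qquad∎$$

For nonempty $\mathcal F$, write $\Delta(\mathcal F)=\max_{f\in\mathcal F}\big|Pf-\frac1m\sum_{i\le m}f(Z_i)\big|$.

**Lemma 3** *Let $(\mathcal F_s)$ be finitely many nonempty classes of VC dimension at most $k$, and let $\mu$ be a fixed distribution on the indices $s$. If $m\ge M(k)$, then with probability at least $1-\delta$,*

$$\sum_s\mu(s)\,\Delta(\mathcal F_s)\le\epsilon/2 .$$

*Proof.* Take $t=\epsilon/8$. A class of dimension at most $k$ has $\Psi\le\sum_{j\le k}t^{-j}\le2t^{-k}$. Apply Lemma 2 to $\mathcal F_s$ and to $\{1-f:f\in\mathcal F_s\}$, which shatters the same tuples. Adding the two bounds gives

$$\mathrm E\,e^{tm\Delta(\mathcal F_s)}\le4t^{-k}e^{2t^2m}.$$

By convexity of the exponential, the same bound holds with $\sum_s\mu(s)\Delta(\mathcal F_s)$ in place of $\Delta(\mathcal F_s)$. By Markov's inequality, this average exceeds $\epsilon/2$ with probability at most

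$$4t^{-k}e^{2t^2m-tm\epsilon/2}=4(8/\epsilon)^ke^{-\epsilon^2m/32}\le\delta.\qquad∎$$

The lower bounds use only the fact that a label carries one bit.

**Lemma 4** *Let $k\ge1$. A learner sees $m$ pairs $(i,b_i)$, where the indices are independent and uniform in $\{1,\dots,k\}$ and $b\in\{0,1\}^k$ is unknown. Suppose that for every $b$, with probability at least $1-\delta$, it outputs a vector within Hamming distance $\epsilon k$ of $b$. Then $m\ge L(k)$.*

*Proof.* A Hamming ball of radius $\epsilon k$ has at most $2^{H(\epsilon)k}$ points. Indeed, flipping each bit of its center independently with probability $\epsilon$ reaches each point of the ball with probability at least $\epsilon^{\epsilon k}(1-\epsilon)^{(1-\epsilon)k}=2^{-H(\epsilon)k}$.

Choose $b$ uniformly, and condition on the sampled indices and the learner's coins. The learner then has at most $2^m$ possible outputs, so

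$$1-\delta\le2^{\,m+H(\epsilon)k-k}.\tag{2}$$

Since $\delta<1/2$, this gives $m+1\ge(1-H(\epsilon))k$. Also $m\ge1$: no output is within $\epsilon k$ of both $b$ and its complement, so a blind guess succeeds with probability at most $1/2$. Hence $2m\ge m+1\ge2L(k)$. ∎

## 5 Efficient learning

To apply Lemma 3 to a class $\mathcal C$ of classifiers, we use its *error class*, consisting of the functions $(x,c)\mapsto\mathbf 1[h(x)\ne c]$ for $h\in\mathcal C$. Two facts about it are needed.

- Its VC dimension is at most $\mathrm{VCdim}(\mathcal C)$. On any fixed tuple of examples, error patterns and prediction patterns determine each other.
- A member of $\mathcal C$ with the fewest training errors has true error within $2\Delta$ of the best in $\mathcal C$, where $\Delta$ is the deviation of the error class. This is because every training error rate is within $\Delta$ of the corresponding true error.

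We begin with arbitrary blocking.

**Proposition 1** *In context $(\beta_A,\chi_I)$, let $k=\mathrm{VCdim}(\mathcal D)\ge1$. Then* DR *PACO-learns $\mathcal D$ from any $m\ge M(k)$ examples, and every reliable learner needs at least $L(k)$. Thus $m_{AI}(\mathcal D)=\Theta(\mathrm{VCdim}(\mathcal D))$.*

*Proof.* For the upper bound, apply Lemma 3 with $P=\mathrm P_{X^*C}$ to a single class, the error class of $\mathcal D$.

For the lower bound, let $\mathcal D$ shatter the descriptions $(u_1,\dots,u_k)$, and let $b\in\{0,1\}^k$. Draw $i$ uniformly, put $c=b_i$, and form $x$ by replacing each $*$ in $u_i$ by $0$. Take $\mathrm P_{XC}$ to be the law of $(x,c)$, and take the blocker to be the conditional law of $u_i$ given $(x,c)$.

The examples are then uniform on the pairs $(u_i,b_i)$. Some member of $\mathcal D$ has error zero, so a successful output mislabels at most $\epsilon k$ of the $u_i$. Lemma 4 applies. ∎

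Complete examples reveal nothing about the blocker, and under arbitrary blocking this prevents learning.

**Proposition 2** *In context $(\beta_A,\chi_C)$, no learner is reliable for a non-trivial $\mathcal D$, whatever the sample size.*

*Proof.* Take $d,d'\in\mathcal D$ that agree on some description and disagree on another, and let $v=(*,\dots,*)$. There is a description $u$ such that $d$ and $d'$ agree on exactly one of $u$ and $v$. So one of the two classifiers gives $u$ and $v$ different labels, and the other gives them the same label.

Let $x$ be a completion of $u$, and give $(x,0)$ and $(x,1)$ probability $1/2$ each. One blocker displays class $0$ as $u$ and class $1$ as $v$. A second blocker does the reverse.

The errors of any MDC under the two blockers sum to $1$. The two optimal errors in $\mathcal D$ sum to at most $1/2$, because one of $d,d'$ is perfect under one blocker and the other has error $1/2$ under both. All these errors are multiples of $1/2$, so no output succeeds under both blockers. The training sample has the same law in both cases, so the learner fails with probability at least $1/2$ in one of them. ∎

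We now come to the main result.

**Proposition 3** *In context $(\beta_I,\chi_C)$, let $\mathcal D$ be any bias with $k=\max_s\mathrm{VCdim}(\mathcal D_s)\ge1$. Then* CL *is reliable from any $m\ge M(k)$ examples, and every reliable learner needs at least $L(k)$. In particular, if $\mathcal D$ is a lattice bias, then*

$$m_{IC}(\mathcal D)=\Theta\big(\max_s\mathrm{VCdim}(\mathcal D_s)\big),$$

*and* CL *attains this bound. The constants depend only on $\epsilon$ and $\delta$.*

*Proof.* Let $P=\mathrm P_{XC}$, let $\mathcal F_s$ be the error class of $\mathcal D_s$, and let $\hat d$ be the output of CL. Each rule $\hat d_s$ has error within $2\Delta(\mathcal F_s)$ of the best in $\mathcal D_s$. By (1), every $d\in\mathcal D$ therefore satisfies

$$\mathrm{err}(\hat d)-\mathrm{err}(d)\le2\sum_s\mu(s)\,\Delta(\mathcal F_s).$$

By Lemma 3, the right side is at most $\epsilon$ with probability at least $1-\delta$.

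For the lower bound, choose $s$ such that $\mathcal D_s$ shatters some objects $(x_1,\dots,x_k)$. Set the blocking rates to $0$ on $s$ and to $1$ elsewhere.¹ For $b\in\{0,1\}^k$, let $\mathrm P_{XC}$ be uniform on the pairs $(x_i,b_i)$. Some member of $\mathcal D$ has error zero, so the rule for $s$ in a successful output mislabels at most $\epsilon k$ of the $x_i$. Lemma 4 applies. ∎

¹ Rates strictly between $0$ and $1$ suffice. If $\mu(s)\ge1-\eta$, then success forces the fraction $r$ of mislabeled $x_i$ to satisfy $(1-\eta)r\le\epsilon+\eta$. Since $r$ is a multiple of $1/k$, this implies $r\le\epsilon$ for small enough $\eta$.

**The lattice condition:** The source does not repeat this condition in its Proposition 8, but the condition cannot simply be dropped while outputs must lie in $\mathcal D$. Take $n=1$ and $\mathcal D=\{d,d'\}$, where $d$ and $d'$ label the descriptions $(0,1,*)$ by $(1,1,0)$ and $(0,1,1)$ respectively. Let every labeled object be $(x,c)=(0,1)$.

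If $p_1=0$, the errors of $d$ and $d'$ are $0$ and $1$. If $p_1=1$, they are $1$ and $0$. The training samples are identical in the two cases. So $\mathcal D$ is not PACO-learnable, although $\max_s\mathrm{VCdim}(\mathcal D_s)=1$.

Figure 1 collects the results.

| | $\chi_C$ | $\chi_I$ |
|---|---|---|
| $\beta_I$ | $\Theta(\max_s\mathrm{VCdim}(\mathcal D_s))$, for lattice biases or unrestricted outputs | not treated here |
| $\beta_A$ | impossible for non-trivial $\mathcal D$ | $\Theta(\mathrm{VCdim}(\mathcal D))$ |

Figure 1: Sample complexities for fixed $\epsilon,\delta\in(0,1/2)$

Lemma 3 and inequality (2) remain valid for $1/2\le\delta<1$. The linear growth in Propositions 1 and 3 therefore persists in that range for all sufficiently large $k$.

## 6 Conclusion

**Research directions:** Our upper bound has a factor $\ln(1/\epsilon)$, which is a constant in the statements proved here. Chaining removes this factor from uniform convergence bounds (Talagrand, 1994), and it would be interesting to remove it by an induction like that of Lemma 2. We have not addressed the context $(\beta_I,\chi_I)$, which Schuurmans and Greiner leave open.

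**Contributions:** We have proved the three sample complexity statements of Schuurmans and Greiner from first principles, for fixed $\epsilon,\delta\in(0,1/2)$, and made explicit the condition that the main one needs. Both upper bounds rest on a single recursion, in which the next example splits the class in two. Because the recursion bounds an exponential moment, the bound can be averaged over the visible sets at no cost.
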